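# On the Pairs Needed to Identify Mixtures of Ranking Models with Unknown Mixing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Loh and Liang proved that a mixture of two Bradley–Terry–Luce (BTL) models on $n\ge5$ items, with unknown mixing probabilities, is generically identifiable from all pairwise comparison probabilities. We determine exactly which pairs are needed. The mixture is generically identifiable on a comparison graph if and only if the graph has at least $2n$ edges and retains two edge-disjoint spanning trees after any edge is deleted. On every other graph, a nonempty open set of parameters is non-identifiable. For $k$ components and $n\ge3k$, the least number of pairs that generically gives a unique complex solution is exactly $kn$. We also characterize generic identifiability for every $k$ on all graphs with at least $(2k-2)n$ edges. The proofs use no computer algebra.

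## 1 Introduction

Pairwise comparison data rarely cover all pairs of items. The pairs that are covered form the *comparison graph*. A single BTL model is identifiable exactly when this graph is connected. A mixture is harder to identify, because each pair reveals only an average over user types whose proportions are themselves unknown.

Zhang, Zhang, Loh and Liang [1] proved generic identifiability for two components on the complete graph with $n\ge5$ vertices. Their induction uses three pairs for each item after the fifth, so their argument needs only $3n-5$ pairs. The model has $2n-1$ parameters. We ask how far the set of pairs can be reduced, and which sets work.

### 1.1 Our results and contributions

**Theorem (Informal).** *Two BTL components and their mixing probabilities are generically identifiable on $G$ if and only if $G$ has at least $2n$ edges and $G-e$ has two edge-disjoint spanning trees for every edge $e$.*

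The positive direction comes from a criterion that holds for any number of components.

**Theorem (Informal).** *Suppose that, at some parameter where one component is indifferent between all items, the Jacobian keeps full column rank after any one row is deleted. Then the mixture is generically identifiable.*

There are three contributions.

1. We give a complete answer for two components. The lower bounds hold on open sets of positive real parameters.
2. For $k$ components, we prove that $kn$ pairs are necessary for a unique complex solution, which is the form of identifiability established in [1]. We construct graphs attaining this bound.
3. For every $k$, we characterize identifiability on graphs of maximum degree $\Delta$ with at least $kn+(k-2)(\Delta-k-1)$ edges. This gives the exact moment at which a random comparison graph becomes sufficient.

For $k\ge3$, some graphs with fewer edges than this remain undecided; see Section 5.

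### 1.2 Literature review and comparisons

**Mixtures of ranking models.** The closest work is [1]. Chierichetti, Kumar and Tomkins [2] and Tang [3] use larger slates, and Zhao, Piech and Xia [4] use full rankings. See [5] for a recent survey and [6] for a single BTL model on general graphs. We know of no earlier characterization of the graphs that identify a mixture with unknown mixing probabilities.

**Algebraic geometry for identifiability.** Deducing uniqueness from a tangent hyperplane with isolated points of contact is due to Chiantini and Ciliberto [7, 8]. The new step here is to produce such a hyperplane from an indifferent component. The general criterion of Massarenti and Mella [9] requires $k+1$ components to be locally identifiable, and hence at least $(k+1)n-1$ pairs. Our lower bound for $k\ge3$ uses a theorem of Ciliberto and Russo [10]. Our rank calculations use iterated residues, a standard tool for hyperplane arrangements [11].

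**Graph rigidity.** Edge-disjoint spanning trees govern rigidity in non-Euclidean $\ell_p$ planes [12], and redundancy as a necessary condition for global rigidity goes back to Hendrickson [13]. Sugiyama and Tanigawa [14], building on work of Dewar, Hewetson and Nixon, characterize global rigidity in these planes for even $p$, using contact loci and weighted Laplacians. These works suggested our graph condition and our use of Laplacians. Their measurements are polynomials and have no unknown weights.

## 2 Background

**Notation.** Let $G=([n],E)$ be a simple graph, with $n,k\ge2$ and $N=n-1$. Orient the edges arbitrarily and write $u_e=u_i-u_j$ for $e=(i,j)$. Vectors indexed by vertices are taken modulo constants. Let $B$ be the incidence matrix with one column removed, so that $(Bu)_e=u_e$. The symbol $\circ$ denotes the entrywise product.

A graph is *$k$-tree-connected* if it has $k$ edge-disjoint spanning trees. It is *redundantly* $k$-tree-connected if it also remains so after any edge is deleted. We use two theorems of Nash-Williams and Tutte [15, §2.4].

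- A graph is $k$-tree-connected if and only if every partition of its vertices into $j$ parts is crossed by at least $k(j-1)$ edges.
- A graph is a union of $k$ forests if and only if every set of $j\ge1$ vertices spans at most $k(j-1)$ edges.

### 2.1 The Bradley–Terry–Luce mixture

Component $r\in[k]$ has mixing probability $p_r$ and scores $x_i^r=e^{2u_i^r}$, defined up to scale. For $e=(i,j)\in E$ we observe
$$\eta_e=\sum_{r=1}^k p_r\frac{x_i^r}{x_i^r+x_j^r}.$$
Put
$$\tau(u)=(\tanh u_e)_{e\in E},\qquad g(u)=(\operatorname{sech}^2u_e)_{e\in E},\qquad D(u)=\operatorname{diag}(g(u))B.$$
These are rational functions of the scores. The map $\tau$ is odd, its Jacobian $D$ is even, and $D(0)=B$.

Write $\mathbf u=(u^1,\dots,u^k)$. Observing $\eta$ is equivalent to observing
$$F(p,\mathbf u)=2\eta-\mathbf 1=\sum_{r=1}^k p_r\tau(u^r).$$
When all $p_r\neq0$, the Jacobian of $F$ is, up to column scaling,
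$$J(\mathbf u)=\big[D(u^1),\dots,D(u^k),\ \tau(u^2)-\tau(u^1),\dots,\tau(u^k)-\tau(u^1)\big].$$
It has $kn-1$ columns and does not depend on $p$.

### 2.2 Generic identifiability

**Definition 2.1.** A parameter with positive scores and positive mixing probabilities is *identifiable on $G$* if every such parameter with the same value of $F$ is a relabeling of it. The mixture is *generically identifiable on $G$* if the non-identifiable parameters have Lebesgue measure zero.

We also use complex parameters. These have $\sum_r p_r=1$, nonzero scores, and $x_i^r+x_j^r\ne0$ on edges. A property holds for *generic* complex parameters if it holds outside a proper algebraic subset.

**Definition 2.2.** The mixture is *identifiable over $\mathbb C$ on $G$* if, for a generic complex parameter, every complex parameter with the same value of $F$ is a relabeling of it.

A proper algebraic subset meets the positive parameters in a null set. Hence identifiability over $\mathbb C$ implies generic identifiability.

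## 3 A framework for identifiability on comparison graphs

This section states the tools. Their proofs are in Appendix A.

### 3.1 A one-point criterion

**Theorem 3.1.** *Suppose that, at some $\mathbf u$ with $u^1=0$, the matrix $J(\mathbf u)$ has full column rank and keeps it after any one row is deleted. Then the mixture is identifiable over $\mathbb C$ on $G$.*

Like the framework of [1], this tests one parameter value. The test is a rank computation and needs no Gröbner basis.

### 3.2 Ranks from spanning trees

**Lemma 3.2.** *The functions $g_T(u)=\prod_{e\in T}\operatorname{sech}^2u_e$, where $T$ ranges over the spanning trees of $K_n$, are linearly independent over $\mathbb C$.*

For a partition $\mathcal P$ of $[n]$ and a set $C$ of edges joining different parts, contract each part to a vertex. Let $B_{\mathcal P}$ be the incidence matrix of the resulting multigraph with one column removed. Put $D_{\mathcal P}(u)=\operatorname{diag}(g(u)|_C)B_{\mathcal P}$.

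**Corollary 3.3.** *Let $M$ be a constant matrix with rows indexed by $C$, and let $T\subseteq C$ be a spanning tree of the contracted multigraph. If the rows of $M$ outside $T$ have full column rank, then $[M,D_{\mathcal P}(u)]$ has full column rank for generic $u$.*

Apply this repeatedly with singleton parts. On any $k$-tree-connected graph, the matrix
$$L=[B,D(u^2),\dots,D(u^k)]\tag{1}$$
then has full column rank for generic $u^2,\dots,u^k$.

## 4 Generic identifiability of mixtures on comparison graphs

Table 1 summarizes the results on the number of pairs. Complete proofs are in Appendix B.

**Table 1.** Least number of pairs, with unknown mixing probabilities.

| Components | Notion | From [1] | This work |
|---|---|---|---|
| $k=2$, $n\ge5$ | real or complex | at most $3n-5$ | exactly $2n$ |
| $k\ge3$, $n\ge3k$ | complex | not treated | exactly $kn$ |
| $k\ge3$, $n\ge3k$ | real | not treated | $kn-1$ or $kn$ |

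### 4.1 Mixtures of BTL models: Two components

**Theorem 4.1.** *For $k=2$, the following are equivalent.*

1. *The mixture is generically identifiable on $G$.*
2. *The mixture is identifiable over $\mathbb C$ on $G$.*
3. *$G$ is redundantly $2$-tree-connected and $|E|\ge2n$.*

*If they fail, a nonempty open set of positive parameters is non-identifiable.*

For example, every $4$-edge-connected graph works, including toroidal grids and $K_{4,4}$, which have exactly $2n$ edges. On five items, none of the ten pairs used in [1] can be dropped.

*Proof sketch.* The spanning trees give full rank in the score variables. A vertex of degree three in a suitable subgraph supplies the remaining column, and Theorem 3.1 applies. For the lower bound at $2n-1$ edges, an indifferent population is indistinguishable from equal populations with opposite preferences. The Jacobian is invertible at the first of these parameters, so the ambiguity persists on a neighborhood of the second. ∎

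### 4.2 Mixtures of BTL models: Any number of components

**Theorem 4.2 (Lower bounds).** *Let $k\ge2$.*

*(a) If $|E|<kn-1$, or if $G$ is not redundantly $k$-tree-connected, then a nonempty open set of positive parameters is non-identifiable.*

*(b) If $|E|=kn-1$, the mixture is not identifiable over $\mathbb C$.*

**Theorem 4.3 (Upper bounds).** *Let $k\ge2$.*

*(a) If $G$ is redundantly $k$-tree-connected, has maximum degree $\Delta$, and satisfies*
$$|E|\ge kn+(k-2)(\Delta-k-1),\tag{2}$$
*then the mixture is identifiable over $\mathbb C$ on $G$.*

*(b) For every $n\ge3k$, there is a graph with $n$ vertices and exactly $kn$ edges on which the mixture is identifiable over $\mathbb C$.*

Thus, under (2), redundant $k$-tree-connectivity is necessary and sufficient. Condition (2) holds whenever $|E|\ge(2k-2)n$.

**Corollary 4.4.** *Fix $k$ and reveal the pairs in uniformly random order. With probability tending to one as $n\to\infty$, the mixture becomes generically identifiable exactly when the minimum degree reaches $k+1$.*

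*Proof.* Before that time, Theorem 4.2(a) applies. At that time, with probability tending to one, the graph has $k+1$ edge-disjoint spanning trees [16] and order $n\log n$ edges. Theorem 4.3(a) then applies. ∎

## 5 Conclusion and discussion

For two components, Theorem 4.1 shows exactly how far the comparison graph in [1] can be thinned.

For $k\ge3$, two questions remain. We have not decided the redundantly $k$-tree-connected graphs that have at least $kn$ edges but violate (2), apart from the examples in Theorem 4.3(b). We have also not excluded real generic identifiability with exactly $kn-1$ edges. We conjecture that Theorem 4.1 holds with $k$ in place of $2$. By our proofs, it would suffice to show that $\kappa(H)=0$, in the notation of Appendix B.1, for every $k$-tree-connected graph $H$ with at least $k|V(H)|-1$ edges.

# Supplementary Material

## A Supplementary material for Section 3

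For connected $G$, the map $\tau$ determines the scores up to scale. The closure $\mathcal X\subset\mathbb P^{|E|}$ of its image is irreducible of dimension $N$. It lies in no hyperplane, because $\tau_{ij}$ is the only coordinate with a pole along $x_i+x_j=0$.

### A.1 Proof of Theorem 3.1

The rank hypothesis implies that $G$ is connected and $|E|\ge kn$.

Let $S(\mathbf u)$ be the left kernel of $J(\mathbf u)$, and put $\Phi_\omega(u)=\sum_e\omega_e\tanh u_e$. If $\omega\in S(\mathbf u)$, then every $u^r$ is a critical point of $\Phi_\omega$. The Hessian is
$$\nabla^2\Phi_\omega(u)=-2B^\top\operatorname{diag}\big(\omega\circ\tau(u)\circ g(u)\big)B.$$

**Step 1: If $\omega$ has no zero entry, then $B^\top\operatorname{diag}(\omega\circ Ba)B$ is nonsingular for some $a$.**

By the matrix-tree theorem, the determinant is $\sum_T\prod_{e\in T}\omega_ea_e$, summed over the spanning trees of $G$. Number the vertices so that the least neighbor $\mu(j)$ of each $j>1$ is smaller than $j$. Take $a_j=\delta^j$ and root each tree at $1$. The term of $T$ has order
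$$\sum_{j>1}\min\{j,\operatorname{parent}_T(j)\}\ \ge\ \sum_{j>1}\mu(j)$$
in $\delta$. Equality holds for exactly one tree, the one with parent map $\mu$. So the determinant is nonzero for small $\delta>0$.

**Step 2: For generic $\mathbf u$, some $\omega\in S(\mathbf u)$ has nonsingular Hessians at all of $u^1,\dots,u^k$.**

At the point in the hypothesis, every row of $J$ is a combination of the other rows. Hence the left kernel contains a vector $\omega^0$ with no zero entry. Choose $a$ for $\omega^0$ by Step 1, and move $u^1$ to $\varepsilon a$. Since $J$ has full column rank, $\omega^0$ extends analytically to a left kernel vector $\omega(\varepsilon)$. Its Hessian at $u^1$ is
$$-2\varepsilon B^\top\operatorname{diag}(\omega^0\circ Ba)B+O(\varepsilon^2),$$
which is nonsingular for small $\varepsilon\ne0$.

Consider the pairs $(\mathbf u,\omega)$ with $J(\mathbf u)$ of full column rank and $\omega\in S(\mathbf u)$. They form a vector bundle over an irreducible variety, so they form an irreducible variety. Nonsingularity at $u^1$ holds on a nonempty Zariski open subset. By symmetry the same is true for each $u^r$, and these $k$ open sets intersect.

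**Step 3: Uniqueness.**

Suppose identifiability over $\mathbb C$ fails. Consider the variety of pairs $(\theta,\theta')$ such that $F(\theta)=F(\theta')$ and $\theta'$ is not a relabeling of $\theta$. It dominates the first factor. By generic smoothness, it has a holomorphic section $\theta'=\sigma(\theta)$ over some ball.

We have $dF_\theta=dF_{\theta'}\,d\sigma$, and $dF_\theta$ is generically injective. After shrinking the ball, $\sigma$ is therefore a local biholomorphism, and the two Jacobians have the same column space. In particular, we may assume that both $\theta=(p,\mathbf u)$ and $\theta'=(p',\mathbf w)$ are generic, and that $S(\mathbf u)=S(\mathbf w)$.

Fix such a pair, and choose $\omega\in S(\mathbf w)$ by Step 2. Now vary $p$ while keeping $\mathbf u$ fixed. Since $S(\mathbf w(p))=S(\mathbf u)$ does not change, each $w^r(p)$ remains a critical point of $\Phi_\omega$. Nondegenerate critical points are isolated, so $\mathbf w(p)$ is locally constant. Thus
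$$\sum_rp_r\tau(u^r)=\sum_rp'_r(p)\tau(w^r)$$
for an open set of $p$. The points $\tau(u^r)$ are affinely independent, so the two $k$-tuples have the same affine span.

The generalized trisecant lemma [7, Proposition 2.6] states that the span of $k$ general points of an irreducible nondegenerate projective variety of codimension at least $k$ meets the variety only in those points. It applies to $\mathcal X$, whose codimension is $|E|-N\ge k$. Hence $\mathbf w$ is a permutation of $\mathbf u$. Affine independence gives the same permutation of the weights. So $\theta'$ is a relabeling of $\theta$, a contradiction. ∎

### A.2 Proof of Lemma 3.2

Suppose $\sum_Tc_Tg_T=0$ with some $c_T\ne0$. Root all trees at $1$ and set $u_1=0$. For $v\ne1$, let $T_v$ be the set of descendants of $v$, including $v$. Define
$$P_T(s)=\prod_{v\ne1}\ \sum_{w\in T_v}s_w.$$
Among all monomials of all $P_T$ with $c_T\ne0$, choose $s^\ell$ maximizing $\sum_w\ell_w^2$. Call $T$ *extremal* if $c_T\ne0$ and $s^\ell$ occurs in $P_T$.

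**Step 1: The structure of an extremal tree.**

An occurrence of $s^\ell$ in $P_T$ is a choice of $a(v)\in T_v$ for each $v\ne1$, with $|a^{-1}(w)|=\ell_w$. Maximality has two consequences.

- The vertex $a(v)$ is the unique maximizer of $\ell$ on $T_v$. Otherwise, reassigning $v$ to another $w\in T_v$ with $\ell_w\ge\ell_{a(v)}$ would increase the sum of squares.
- The support of $\ell$ is the set of non-root leaves. A leaf must choose itself. If a non-leaf $w$ had $\ell_w>0$, reassigning all of $a^{-1}(w)$ to a leaf below $w$ would increase the sum of squares.

By the first property, if $a(v)=w$ then every vertex between $v$ and $w$ also chooses $w$. So $a^{-1}(w)$ is the chain consisting of the leaf $w$ and its first $\ell_w-1$ ancestors.

Fix an ordering of the support of $\ell$ by nondecreasing $\ell_w$. List the chains in this order, each from the bottom upward. Every vertex then comes after its descendants, since a descendant lies either lower in the same chain or in a strictly shorter chain. Each entry of the list is either the next leaf or the parent of the previous entry, and $\ell$ alone determines which.

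**Step 2: Separating one extremal tree from the others.**

Fix an extremal tree $T^0$ with list $v_1,\dots,v_N$. Let $f_t$ be the edge from $v_t$ to its parent. For a pair $e$ of vertices, let $\lambda(e)$ be the largest $t$ such that $f_t$ lies on the $T^0$-path between them.

*Claim: if $T$ is extremal and $\lambda$ is injective on its edges, then $T=T^0$.*

Suppose the first $t-1$ entries of the two lists agree and have the same parents. By Step 1, the $t$-th entries agree as well.

Each component of the forest $\{f_1,\dots,f_{t-1}\}$ has exactly one vertex outside $\{v_1,\dots,v_{t-1}\}$. The component of $v_t$ is its descendant set in both trees. The edge of $T$ with $\lambda(e)=t$ joins this component to the component of the $T^0$-parent of $v_t$. It leaves $T_{v_t}$, so it is the edge from $v_t$ to its $T$-parent.

The two parents lie in the same component, and both are outside $\{v_1,\dots,v_{t-1}\}$. Hence they coincide. The claim follows by induction.

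**Step 3: An iterated residue.**

Introduce coordinates by
$$u_{v_t}-u_{\operatorname{parent}_{T^0}(v_t)}=\mathrm i\pi/2+z_t.$$
Let $u^*$ be the point $z=0$, and let $\gamma$ be the torus $|z_t|=3^t\varepsilon$. For each pair $e$ we have $u_e=m_e\mathrm i\pi/2+Z_e$, where $m_e$ is an integer and $Z_e$ is a signed sum of distinct $z_t$. On $\gamma$, the term $z_{\lambda(e)}$ is larger in modulus than all other terms of $Z_e$ together. So $\gamma$ avoids all poles for small $\varepsilon$, and the integrals below do not depend on $\varepsilon$.

For any tree $T$, use the unimodular coordinates $y_v=u_v-u_{\operatorname{parent}_T(v)}$. Then
$$\langle s,u\rangle=\sum_{v\ne1}y_v\sum_{w\in T_v}s_w,\qquad g_T=\prod_{v\ne1}\tanh'(y_v).$$
Integration by parts in each $y_v$ gives
$$\oint_\gamma e^{\langle s,u\rangle}g_T\,dz=(-1)^NP_T(s)\oint_\gamma e^{\langle s,u\rangle}\prod_{v\ne1}\tanh y_v\,dz.$$

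Let $\varepsilon\to0$ in the last integral. If some $e\in T$ has even $m_e$, the integrand is $O(\varepsilon^{-(N-1)})$ and the integral is zero. Otherwise the integral equals
$$\pm e^{\langle s,u^*\rangle}\oint_\gamma\bigwedge_{e\in T}\frac{dZ_e}{Z_e}.$$
Each $Z_e$ can be deformed to its dominant term without vanishing on $\gamma$. So the integral of this form is $\pm(2\pi\mathrm i)^N$ if $\lambda$ is injective on $T$, and zero otherwise.

The assumed relation therefore gives $\sum_Tc_TR_TP_T(s)=0$, with constants $R_T\in\{0,\pm1\}$. Here $R_{T^0}\ne0$, and $R_T=0$ unless $\lambda$ is injective on $T$. By Step 2, only $T^0$ contributes to the coefficient of $s^\ell$, and its contribution is nonzero. This is a contradiction. ∎

### A.3 Proof of Corollary 3.3

Keep the rows in $T$, together with rows outside $T$ on which $M$ is square and nonsingular. Expand the determinant of the resulting square matrix along the columns of $D_{\mathcal P}(u)$. This gives $\sum_{T'}c_{T'}\prod_{e\in T'}g_e(u)$, summed over spanning trees $T'$ of the contracted multigraph, with $c_T\ne0$.

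Fix a tree on each part of $\mathcal P$ and multiply by the factors $\operatorname{sech}^2u_e$ of their edges. The terms become the functions of distinct spanning trees of $K_n$. By Lemma 3.2, the determinant is not identically zero. ∎

## B Supplementary material for Section 4

### B.1 The columns of the mixing probabilities

At $u^1=0$ we have $J=[L,\tau(u^2),\dots,\tau(u^k)]$, with $L$ as in (1). For any graph $H$, form these matrices on $H$ and define
$$K(H)=\Big\{\xi\in\mathbb C^{k-1}:\ \sum_{r=2}^k\xi_r\tau(u^r)\text{ lies in the column space of }L\Big\}.$$
Let $\kappa(H)$ be its dimension for generic $u^2,\dots,u^k$. If $H'\subseteq H$, then $K(H)\subseteq K(H')$.

Theorem 3.1 and Corollary 3.3 give the following.

> **(★)** If $G$ is redundantly $k$-tree-connected and $\kappa(G-e)=0$ for every edge $e$, then the mixture is identifiable over $\mathbb C$ on $G$.

**Lemma B.1.** *Let $w$ be a vertex of $H$. Suppose that $H-w$ has a $k$-tree-connected subgraph $H_0$ containing $k+1$ neighbors of $w$. Then $\kappa(H)\le\max\{\kappa(H-w)-1,\,0\}$.*

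*Proof.* The space $K(H-w)$ does not involve the scores of $w$. Fix generic scores at the other vertices and a nonzero $\xi\in K(H-w)$, say with $\xi_2\ne0$. It suffices to show that $\xi\notin K(H)$ for generic scores of $w$.

On $H_0$, the equation $\sum_r\xi_r\tau(u^r)=Bb+\sum_rD(u^r)v^r$ determines $b$ and the $v^r$ up to constants. Restrict these vectors to the $k+1$ neighbors. Put $\tau_i^r=\tanh(u_w^r-u_i^r)$ and $g_i^r=1-(\tau_i^r)^2$. If $\xi\in K(H)$, the equations on the edges at $w$ imply
$$\det\Big[\mathbf 1,\ g^2,\dots,g^k,\ \ b+\sum_{r=2}^k(\xi_r\tau^r+v^r\circ g^r)\Big]=0.\tag{3}$$
Suppose that (3) holds identically in $u_w^2,\dots,u_w^k$.

For $r=3,\dots,k$ in turn, choose a remaining row $i$. Subtract $v_i^r$ times the column $g^r$ from the last column, and let $u_w^r\to u_i^r+\mathrm i\pi/2$. Only row $i$ has poles. Its entry in the column $g^r$ has a double pole, and its last entry has at most a simple pole. Taking the coefficient of the double pole therefore deletes row $i$ and the column $g^r$. The remaining contribution of component $r$ to the last column is a constant vector.

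Dropping the superscript $2$, we are left with a $3\times3$ identity
$$\det[\mathbf 1,\ g,\ b'+\xi_2\tau+v\circ g]=0,\qquad \tau_i=\frac{s-x_i}{s+x_i},\quad g_i=\frac{4sx_i}{(s+x_i)^2}.$$
Here $s$ is the variable score of $w$, and $b'$ and $v$ are constant. The $x_i$ are distinct and nonzero, so the vectors $\mathbf 1,x,x^{-1}$ form a basis of $\mathbb C^3$.

The leading terms as $s\to\infty$ and $s\to0$ give $\det[\mathbf 1,x,b']=\det[\mathbf 1,x^{-1},b']=0$. So $b'$ is a multiple of $\mathbf 1$ and can be dropped. The next terms give
$$\det[\mathbf 1,x,v\circ x]=\det[\mathbf 1,x^{-1},v\circ x^{-1}]=0.$$
Hence $v\in\operatorname{span}(\mathbf 1,x^{-1})\cap\operatorname{span}(\mathbf 1,x)$. So $v$ is also a multiple of $\mathbf 1$ and can be dropped.

What remains is $\xi_2\det[\mathbf 1,\mathbf 1-\tau\circ\tau,\tau]$. This is a nonzero multiple of a Vandermonde determinant in the distinct numbers $\tau_i$, a contradiction. ∎

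**Lemma B.2.** *If $H$ is not a union of $k$ forests, then $\kappa(H)<k-1$.*

*Proof.* Choose a minimal nonempty vertex set $W$ spanning more than $k(|W|-1)$ edges. Let $H'$ consist of exactly $k(|W|-1)+1$ of these edges. Every proper subset of $j\ge1$ vertices spans at most $k(j-1)$ edges. By the forest theorem, $H'$ consists of edge-disjoint spanning trees $T_1,\dots,T_k$ and one further edge $f$.

First let $k=2$. Some vertex $w$ of $H'$ has degree at most $3$. Since $H'-w$ has at most $2(|W|-2)$ edges, the degree is exactly $3$, and $H'-w$ is a union of two edge-disjoint spanning trees. Lemma B.1 gives $\kappa(H')=0$.

For general $k$, this case shows that $[B,D(u^2),\tau(u^2)]$ generically has full column rank on $T_1\cup T_2\cup\{f\}$. Use Corollary 3.3 with $T_3,\dots,T_k$ to append $D(u^3),\dots,D(u^k)$ while keeping full column rank. Thus $(1,0,\dots,0)\notin K(H')$. ∎

**Lemma B.3.** *If $\kappa(H)>0$, then deleting some set of at most $k-2$ vertices from $H$ leaves a union of $k$ forests.*

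*Proof.* Suppose $0<\kappa(H)<k-1$. We claim that $\kappa(H-w)>\kappa(H)$ for some vertex $w$.

Otherwise $K(H)=K(H-w)$ generically, for every $w$. Regard $K(H)$ as a rational map from the scores to a Grassmannian. It is then independent of the scores of every vertex, so it is constant.

Replacing $u^r$ by $-u^r$ preserves $L$ and changes the sign of the coordinate $\xi_r$. Permuting $u^2,\dots,u^k$ permutes the coordinates. The constant subspace is therefore invariant under all signed permutations. It must be $0$ or $\mathbb C^{k-1}$, which proves the claim.

Starting from $\kappa(H)\ge1$, at most $k-2$ deletions thus reach a graph with $\kappa=k-1$. By Lemma B.2, that graph is a union of $k$ forests. ∎

### B.2 Proof of Theorem 4.3

**(a)** Delete any edge and any $k-2$ vertices from $G$. By (2), the remaining $n-k+2$ vertices span at least
$$|E|-1-(k-2)\Delta\ \ge\ k(n-k+1)+1$$
edges. So the remaining graph is not a union of $k$ forests. Lemma B.3 gives $\kappa(G-e)=0$ for every $e$, and (★) applies.

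**(b)** Start with the $k$-th power of a cycle on $n-k+1\ge2k+1$ vertices. This graph is $2k$-regular and $2k$-edge-connected. Every partition into $j\ge2$ parts is crossed by at least $kj$ edges, so the graph stays $k$-tree-connected after any $k$ edges are deleted.

Delete $k-1$ edges at one vertex $w_1$, and call the result $H_1$. Then $H_1$ is redundantly $k$-tree-connected, and $w_1$ has degree $k+1$. After one more edge at $w_1$ is deleted, $w_1$ is a leaf of each of $k$ edge-disjoint spanning trees. Hence $H_0=H_1-w_1$ is $k$-tree-connected.

Form $G$ by adding vertices $w_2,\dots,w_k$, each joined to $k+1$ vertices of $H_0$. It is redundantly $k$-tree-connected, has $n$ vertices, and has
$$k(n-k+1)-(k-1)+(k-1)(k+1)=kn$$
edges. There are two cases for an edge $e$.

- If $e\in H_1$, apply Lemma B.1 successively to $w_2,\dots,w_k$, using the subgraph $H_1-e$.
- If $e$ meets $w_i$ with $i\ge2$, apply it successively to the $k-1$ vertices $w_j$ with $j\ne i$, using $H_0$.

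In both cases $\kappa(G-e)=0$, and (★) applies. ∎

### B.3 Proof of Theorem 4.2(a)

For a partition $\mathcal P$, a *shift* adds to each $u^r$ a vector that is constant on every part. Shifts do not change $F$ on edges inside parts. If $\mathcal P$ has $j$ parts, they form a space of dimension $k(j-1)$.

Suppose that $|E|<kn-1$, or that some partition is crossed by fewer than $k(j-1)$ edges. Then $dF$ has a kernel everywhere. On the open set where its rank is maximal, the constant rank theorem gives fibers of positive dimension. All parameters in that set are non-identifiable.

In the remaining case, $G$ is $k$-tree-connected and some partition $\mathcal P$ with $j\ge2$ parts is crossed by exactly $k(j-1)$ edges. The set $C$ of these edges splits into spanning trees $T_1,\dots,T_k$ of the contracted multigraph.

*Claim: there are real vectors $u$ and $t$, with $t$ constant on parts, such that $[D_{\mathcal P}(u),D_{\mathcal P}(u+t)]$ is nonsingular on the rows $T_1\cup T_2$.*

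We use induction on $j$, the case $j=1$ being trivial. If $T_1\cup T_2$ has no parallel edges after contraction, take $u=0$ and apply Corollary 3.3 to the contracted simple graph.

Otherwise, let $e\in T_1$ and $f\in T_2$ join the same two parts, and orient them alike. Merge those parts. Then $T_1-e$ and $T_2-f$ are spanning trees of the new contraction. Rows $e$ and $f$ vanish on vectors that are constant on the merged part. So the determinant is, up to sign, the product of
$$g_e(u)g_f(u+t)-g_f(u)g_e(u+t)$$
and the determinant for the new contraction. The first factor is not identically zero, because $e$ and $f$ are distinct pairs and so $u_e,u_f$ vary independently. The second is not identically zero by induction, even when $t$ is constant on the merged part. Both are analytic, which proves the claim.

The vector $t$ is nonconstant, since otherwise the two blocks would be equal. By Corollary 3.3, choose real $u^3,\dots,u^k$ such that
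$$[D_{\mathcal P}(u),D_{\mathcal P}(u+t),D_{\mathcal P}(u^3),\dots,D_{\mathcal P}(u^k)]$$
is nonsingular on $C$.

Let $\theta^0$ have uniform weights and components $(u,u+t,u^3,\dots,u^k)$. The shift $s^0=(t,-t,0,\dots,0)$ exchanges its first two components, so $F(\theta^0+s^0)=F(\theta^0)$. The derivative of $F|_C$ with respect to shifts is invertible at $\theta^0+s^0$.

By the implicit function theorem, every $\theta$ near $\theta^0$ has a nonzero shift $s(\theta)$ near $s^0$ that preserves $F$ on $C$, and hence on $E$. Shifts do not change the weights. So when the weights of $\theta$ are distinct, the shifted parameter is not a relabeling of $\theta$. These $\theta$ form a nonempty open set. ∎

### B.4 Proof of Theorem 4.1

Theorem 4.3(a) with $k=2$ shows that statement 3 implies statement 2, and statement 2 implies statement 1. It remains to find an open set of non-identifiable parameters when statement 3 fails. By Theorem 4.2(a), we may assume that $G$ is $2$-tree-connected and $|E|=2n-1$.

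Such a graph is not a union of two forests, so $\kappa(G)=0$ by Lemma B.2. Hence the square matrix $J(0,u)$ is nonsingular for generic real $u$. Consider
$$\theta=\big((\tfrac12,\tfrac12),(0,u)\big),\qquad\theta'=\big((\tfrac14,\tfrac34),(-u,u)\big).$$
Both have $F=\frac12\tau(u)$, and $F$ is a local diffeomorphism at $\theta$. So every parameter sufficiently near $\theta'$ has the same image as a parameter near $\theta$. Their weights show that they are not relabelings of each other. ∎

### B.5 Proof of Theorem 4.2(b)

The case $k=2$ follows from Theorem 4.1. Let $k\ge3$ and $|E|=kn-1$, and suppose that the mixture is identifiable over $\mathbb C$. Then $J$ is generically nonsingular and $F$ is dominant.

We use the following theorem of Ciliberto and Russo [10, Corollary 4.5]; see also [9, §1].

> Let $\mathcal X\subset\mathbb P^{k(N+1)-1}$ be irreducible and nondegenerate of dimension $N$. If a general point lies on a unique $(k-1)$-plane spanned by $k$ points of $\mathcal X$, then projection from the span of $k-1$ general tangent spaces is a birational map $\mathcal X\dashrightarrow\mathbb P^N$.

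Its hypothesis holds here, because planes that use a point of $\mathcal X$ outside the image of $\tau$ sweep out a set of dimension less than $kn-1$.

**Step 1: Coordinates for the projections.**

Fix generic $u^2,\dots,u^k$, and let $\Lambda$ be the sum of the column spaces of $D(u^2),\dots,D(u^k)$. Choose a complement $\mathbb C^N$ of $\Lambda+\operatorname{span}(\tau(u^2),\dots,\tau(u^k))$ and write
$$\tau(u)\equiv\sum_{r=2}^k\ell_r(u)\tau(u^r)+f(u)\pmod\Lambda,\qquad f=(f_1,\dots,f_N).$$

To justify the dimensions, take $u^1=u$ generic. Since $J$ is nonsingular, the $k$ vectors $\tau(u^r)$ span the $(k-1)$-dimensional space $\mathbb C^E/(\Lambda+\operatorname{im}D(u))$. So some $k-1$ of them form a basis of it. By symmetry, any $k-1$ of them do.

The functions $\ell_r$ and $f_i$ are odd. For signs $\epsilon_r=\pm1$, projection from the tangent spaces at the points $\epsilon_ru^r$ is
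$$u\longmapsto\Big[\,1-\sum_r\epsilon_r\ell_r(u)\ :\ f_1(u):\dots:f_N(u)\Big].$$
All these tuples of points are general, so all these maps are birational. Put
$$\Bbbk=\mathbb C(f_2/f_1,\dots,f_N/f_1),\qquad h_r=\frac{\ell_r}{f_1},\qquad M_\epsilon=\frac1{f_1}-\sum_r\epsilon_rh_r.$$
Then $\mathbb C(\mathcal X)=\Bbbk(M_\epsilon)$ for every $\epsilon$. Thus each $M_\epsilon$ is a function of degree one on the same projective line over $\Bbbk$, with a single simple pole $P_\epsilon$.

**Step 2: Each $h_r$ has degree at least two.**

For generic $u$, solve
$$\tau(u)\equiv D(u)v+\sum_{r=2}^k\beta_r\tau(u^r)\pmod\Lambda.$$
Every $\beta_r$ is nonzero, by the basis property in Step 1. Differentiation along the rational vector field $v$ gives $\partial_vf=f$ and $\partial_v\ell_r=\ell_r-\beta_r$. So $\partial_v$ vanishes on $\Bbbk$, while $\partial_vh_r=-\beta_r/f_1\ne0$. Hence $h_r\notin\Bbbk$.

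The nontrivial involution $u\mapsto-u$ fixes $\Bbbk$ and $h_r$. So $h_r$ does not generate $\mathbb C(\mathcal X)$ over $\Bbbk$, and its degree is at least two.

**Step 3: Comparing poles.**

If $\epsilon$ and $\epsilon'$ differ only in position $r$, then $M_\epsilon-M_{\epsilon'}=\pm2h_r$. By Step 2, $P_\epsilon\ne P_{\epsilon'}$.

Since $k\ge3$, we can vary $\epsilon_2$ and $\epsilon_3$ while fixing the other signs. This gives
$$M_{++}+M_{--}=M_{+-}+M_{-+}.$$
The poles of the left side lie in $\{P_{++},P_{--}\}$, and those of the right side lie in $\{P_{+-},P_{-+}\}$. These sets are disjoint. So the common value has no pole and belongs to $\Bbbk$, and in particular it is even in $u$. But its odd part is $2/f_1\ne0$, a contradiction. ∎
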